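\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][]{\medskip\noindent{\em Proof{#1}.}\ \ }{\hfill$\Box$\medskip}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title{Sharp limits on identifying relatedness\\ from pooled loci with $k$ ranked alleles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relatedness is often estimated by adding up genotype counts over independent loci and correcting for the spectrum of allele frequencies. For two diploid individuals at biallelic loci, Cs\H{u}r\"os showed that the linear relatedness parameters that are always identifiable reduce to probabilities for two and three genes. We find the corresponding limit for any number of individuals and any number $k\ge2$ of alleles. We assume that genotypes are pooled over loci, and that the alleles of each locus are labelled in order of their population frequency.

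The limit is $D=k(k+1)/2$. The probability that no two of $D$ given genes are identical by descent (IBD) has an explicit moment estimator under every known spectrum. In the other direction, every nonzero linear parameter that weighs only modes with more than $D$ IBD classes is non-identifiable under an explicit spectrum, even when that spectrum is known. When the spectrum is unknown, $n$ unrelated genes can have exactly the same genotype distribution as $n$ genes containing one uniformly chosen IBD pair if and only if $n>D$. We also determine which functions of the allele frequencies can serve as the denominator of a moment estimator, and list all always-identifiable linear parameters at biallelic loci for samples of any size.
\end{abstract}

\section{Introduction}
Genes sampled from relatives may be copies of the same founder gene, in which case they are {\em identical by descent} (IBD). The IBD relation partitions the sampled genes into classes. The probabilities of the possible partitions are the {\em identity coefficients} of the sample~\cite{Jacquard,Thompson}. Genotypes reveal the partition only in part, because different founder genes can carry the same allele.

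Cs\H{u}r\"os~\cite{Csuros} determined what is lost for a pair of diploid individuals at biallelic loci. Only five non-trivial linear combinations of the nine identity coefficients, and their span, are identifiable at all minor-allele frequencies below one half. They are the coefficients of kinship and inbreeding, and two parameters defined by triples of genes. Each has a consistent estimator that needs only the genotype counts summed over loci and one average over the frequency spectrum. The probability that all four genes have different origins is not on the list.

Later work on pairs has estimated further coefficients using locus-specific frequencies~\cite{Ackerman}, fitted the identity coefficients by constrained least squares~\cite{Graffelman}, and defined kinship relative to the sample when frequencies are unknown~\cite{WeirGoudet}. For any number of genes, Forsstr\"om and Steif~\cite{ForsstromSteif} computed the rank of the linear map from partitions to genotypes at one biallelic locus. To our knowledge, it has remained undetermined how far the approach of~\cite{Csuros} can be taken with more individuals and more alleles.

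A first guess would be that $k$ alleles can vouch for $k$ different founder genes, since genes with different alleles are not IBD. But the biallelic estimators already reach three genes. They do so by using the knowledge of which allele is the minor one. We show that this ordinal information is worth much more when $k$ is larger: it raises the limit from $k$ to $k(k+1)/2$. Our main result is a construction showing that the limit cannot be raised further. Once a sample has more than $k(k+1)/2$ genes, a change in the frequency spectrum can exactly compensate for one IBD pair without disturbing the order of the alleles. Proofs are in the appendices.

\section{Theory}
\subsection{Identity coefficients and pooled genotype distributions}
Consider $n$ genes at a locus, for instance those of $n/2$ diploid individuals. An {\em identity mode} is a partition $\pi$ of $\{1,\dots,n\}$ into IBD classes. We write $|\pi|$ for the number of classes, and $\pi_0$ for the mode with $n$ classes. The identity coefficients $\bD=(\Delta_\pi)$ form an arbitrary probability distribution over the modes.

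The locus has $k\ge2$ alleles with frequencies $p=(p_1,\dots,p_k)$. Each IBD class independently receives allele $a$ with probability $p_a$, which gives the joint genotype $X\in\{1,\dots,k\}^n$. A {\em spectrum} is a probability distribution $G$ for $p$. It is {\em ranked} if it is concentrated on
\[
C=\{p\colon p_1>p_2>\dots>p_k>0,\ p_1+\dots+p_k=1\}.
\]
For $k=2$, this is the usual labelling by major and minor allele. The {\em pooled genotype distribution} $\bff(\bD,G)$ is the distribution of $X$ when $\pi\sim\bD$ and $p\sim G$ are independent. It is the limit of the genotype frequencies counted over independent loci. A single locus corresponds to a spectrum with one atom.

\begin{definition}
A {\em linear relatedness parameter} is a function $\theta(\bD)=\sum_\pi\theta_\pi\Delta_\pi$ with constant weights $\theta_\pi$. It is {\em identifiable under $G$} if $\bff(\bD,G)=\bff(\bD',G)$ implies $\theta(\bD)=\theta(\bD')$. It is {\em always identifiable} if it is identifiable under every ranked spectrum. The {\em depth} of a nonzero parameter is $\min\{|\pi|\colon\theta_\pi\ne0\}$.
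\end{definition}

For a nonempty set $S$ of genes, let $\psi_S$ be the probability that no two genes of $S$ are IBD. It has depth $|S|$. A single coefficient $\Delta_\pi$ has depth $|\pi|$, and the probability that the sample descends from at least $d$ founder genes has depth~$d$. In the notation of~\cite{Csuros}, the complements of kinship and inbreeding have depth~2, the parameters $1-\theta_3$ and $\theta_4$ have depth~3, and Jacquard's $\Delta_9$ has depth~4.

We treat the genes within an individual as distinguishable. This only strengthens the negative results. The estimators below can be averaged over the orderings of genes within individuals, so they also apply to unordered genotypes and the correspondingly averaged parameters.

A {\em statistic} is a real function $\tau$ of $X$. Its expectation under mode $\pi$ and frequencies $p$ is
\begin{equation}\label{eq:taupi}
\tau_\pi(p)=\sum_{c\colon\pi\to\{1,\dots,k\}}\tau(x^c)\prod_{B\in\pi}p_{c(B)},
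\end{equation}
where $x^c$ gives allele $c(B)$ to every gene of class $B$. We regard $\tau_\pi$ as a homogeneous polynomial of degree $|\pi|$ in $k$ free variables. With $\partial_a=\partial/\partial p_a$, define
\[
M_j=\sum_{a=1}^k p_a\partial_a^{\,j}\qquad(j\ge2).
\]

\begin{claim}\label{cm:basic}
\begin{enumerate}
\item[(a)] $M_j\tau_\pi=j!\sum_\rho\tau_\rho$, where $\rho$ runs over the modes obtained from $\pi$ by merging $j$ classes into one.
\item[(b)] Every homogeneous polynomial of degree $n$ equals $\tau_{\pi_0}$ for a statistic $\tau$ that depends only on the allele counts.
\item[(c)] A parameter $\theta$ is identifiable under $G$ if and only if some statistic satisfies $\theta_\pi=\int\tau_\pi\,dG$ for all $\pi$.
\end{enumerate}
\end{claim}
The case $j=2$ of part~(a) is the familiar duality between the Wright--Fisher diffusion and Kingman's coalescent~\cite{Kingman}.

\subsection{An estimator for $k(k+1)/2$ genes}
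Throughout, let
\[
D=\frac{k(k+1)}2,\qquad h(p)=\prod_{a=1}^kp_a\prod_{a<b}(p_a-p_b).
\]
The polynomial $h$ has degree $D$. It is positive on $C$ and vanishes on the boundary of $C$.

\begin{theorem}\label{tm:estimator}
Let $S$ be a set of $D$ genes, and let $N=(N_1,\dots,N_k)$ count the alleles in $S$. For all identity coefficients and all frequencies $p$,
\[
\EXP\,h(N)=D!\,h(p)\,\psi_S.
\]
Hence $\psi_S$ is always identifiable. At $m$ independent loci with frequencies drawn from a ranked spectrum $G$, the estimator
\begin{equation}\label{eq:estimator}
\hat\psi_S=\frac{m^{-1}\sum_{i=1}^m h(N^{(i)})}{D!\int h\,dG}
\end{equation}
is unbiased and consistent.
\end{theorem}

For $k=2$, averaging~\eqref{eq:estimator} over the four triples of genes in a diploid pair gives the estimator $1-\hat\theta_3$ of~\cite{Csuros}. Three alleles reach six genes, four alleles reach ten, and ten alleles reach fifty-five. The spectrum enters through one positive constant. Thus, even for an unknown ranked spectrum, the pooled distribution determines whether $\psi_S>0$, and it determines the ratios between the nonzero $\psi_S$ with $|S|=D$.

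\subsection{Non-identifiability beyond $k(k+1)/2$ genes}
Let
\[
L=\sum_{a,b=1}^k p_a(\delta_{ab}-p_b)\,\partial_a\partial_b,
\qquad
\Gamma=\sum_{a=1}^k p_a(\partial_ah-Dh)^2 .
\]
The operator $L$ is twice the generator of the neutral Wright--Fisher diffusion. For an integer $d>D$, define two ranked spectra by their densities on $C$:
\begin{equation}\label{eq:spectra}
G_d(dp)\propto\frac{h^{\alpha-2}\,\Gamma}{p_1\cdots p_k}\,dp,
\qquad
G_d'(dp)\propto\frac{h^{\alpha}}{p_1\cdots p_k}\,dp,
\qquad
\alpha=\frac{d(d-1)}{D(D-1)} .
\end{equation}
Here $dp=dp_1\cdots dp_{k-1}$. The condition $d>D$ says that $\alpha>1$, which is what makes the first density integrable.

\begin{claim}\label{cm:spectra}
For $d>D$, both densities in~\eqref{eq:spectra} have finite positive mass, and every polynomial $u$ satisfies
\begin{equation}\label{eq:key}
\int u\,dG_d=\int\Bigl(u+\frac{Lu}{d(d-1)}\Bigr)\,dG_d'.
\end{equation}
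\end{claim}

We first compare two simple forms of relatedness. Under $\bD^{\mathrm{none}}$, the mode is always $\pi_0$, so no genes are IBD. Under $\bD^{\mathrm{pair}}$, exactly two genes are IBD, and the pair is chosen uniformly.

\begin{theorem}\label{tm:mimic}
Let $n\ge2$. There are ranked spectra $G,G'$ with
\[
\bff(\bD^{\mathrm{none}},G)=\bff(\bD^{\mathrm{pair}},G')
\]
if and only if $n>D$. In that case one may take $G=G_n$ and $G'=G_n'$.
\end{theorem}

So, for $n>D$ and an unknown spectrum, the probability that the sample contains an IBD pair can be $0$ in one model and $1$ in another that generates the same data. Table~\ref{tbl:example} shows the smallest case, where $k=2$, $n=4$ and $\alpha=2$.

\begin{table}[ht]
\caption{\textbf{Two indistinguishable models for a diploid pair}}\label{tbl:example}
\begin{center}
\begin{tabular}{lcc}
Jacquard's coefficients & Kinship & Density of $p$ on $(0,\frac12)$\\
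\hline
$\Delta_9=1$ & $0$ & $10\,(1-6pq)^2$\\
$\Delta_4=\Delta_6=\frac16,\ \Delta_8=\frac23$ & $\frac16$ & $60\,pq\,(q-p)^2$\\
\hline
\end{tabular}
\end{center}
{\footnotesize Here $p$ is the minor-allele frequency and $q=1-p$. In both models the four genes are exchangeable, and they carry $0,1,2,3,4$ minor alleles with probabilities $\frac{501}{896},\frac{198}{896},\frac{128}{896},\frac{58}{896},\frac{11}{896}$.}
\end{table}

The next theorem shows that knowing the spectrum does not remove the limit, and neither does enlarging the sample.

\begin{theorem}\label{tm:depth}
In a sample of any size, no linear relatedness parameter of depth $d>D$ is identifiable under the ranked spectrum $G_d$. Consequently, for every $n\ge D$, the largest depth of an always identifiable parameter is exactly $k(k+1)/2$.
\end{theorem}

Suppose that the frequencies at independent loci are drawn from $G_d$ and are not observed individually. The genotypes are then independent samples from $\bff(\bD,G_d)$. By Theorem~\ref{tm:depth}, no estimator of a parameter of depth $d>D$, linear in the data or not, is consistent for all $\bD$.

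The same construction shows how much the ranking contributes.

\begin{claim}\label{cm:unranked}
Suppose that all spectra with $p_1,\dots,p_k>0$ are admitted in place of the ranked ones. Then Theorems~\ref{tm:mimic} and~\ref{tm:depth} hold with the limit $k$ in place of $k(k+1)/2$, with $p_1\cdots p_k$ in place of $h$, and with the open simplex in place of $C$.
\end{claim}

\subsection{Moment estimators}
Theorem~\ref{tm:depth} uses a particular spectrum. One might still hope for a formula like~\eqref{eq:estimator} that reaches more genes, at the price of a denominator that vanishes for some spectra. There is no such formula.

\begin{definition}
A statistic $\tau$ has {\em product form} if $\tau_\pi(p)=\theta_\pi\,\nu(p)$ for all modes $\pi$ and all frequencies $p$, where the parameter $\theta$ and the {\em frequency factor} $\nu$ are not identically zero.
\end{definition}

The average of such a statistic over loci, divided by $\int\nu\,dG$, estimates $\theta$ whenever the integral is nonzero. All five estimators of~\cite{Csuros} arise in this way. Let $H_d$ be the space of homogeneous polynomials $\nu$ of degree $d$ with $M_j\nu=0$ for all $j\ge2$.

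\begin{theorem}\label{tm:product}
If a product-form statistic has a parameter of depth $d$, then its frequency factor agrees on the simplex with a member of $H_d$. Conversely, if $|S|=d\ge1$, every nonzero member of $H_d$ is the frequency factor of a product-form statistic for $\psi_S$. Moreover,
\begin{equation}\label{eq:hilbert}
\sum_{d\ge0}(\dim H_d)\,t^d=\sum_{r=0}^k\binom kr\prod_{i=1}^r(t+t^2+\dots+t^i).
\end{equation}
In particular, $\psi_S$ has a product-form statistic if and only if $|S|\le D$, and no parameter of depth greater than $D$ has one.
\end{theorem}

Our part in Theorem~\ref{tm:product} is the correspondence between estimators and the spaces $H_d$. Given the correspondence, the count~\eqref{eq:hilbert} follows from Wood's rational hit conjecture on the Steenrod algebra~\cite{Wood,HivertThiery}, recently proved by Dotsenko (see~\cite{Hit}). None of our other theorems depends on that result.

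For $k=2$, the series is $1+2t+t^2+t^3$. The factors of degrees two and three are $pq$ and $pq(q-p)$, so the two denominators used in~\cite{Csuros} are the only ones of depth above one, whatever the sample size. For $k=3$, factors of degrees three to six are given by
\begin{equation}\label{eq:three}
p_1p_2p_3,\quad p_1p_2p_3(p_1-p_2),\quad p_1p_2p_3(p_2-p_3)(3p_1-p_2-p_3),\quad h .
\end{equation}

\subsection{Identifiable parameters at biallelic loci}
For two alleles we can list the always identifiable parameters completely. The list also shows that our definition agrees with the single-locus definition of~\cite{Csuros}.

\begin{theorem}\label{tm:biallelic}
Let $k=2$ and let $n$ be arbitrary. For a linear relatedness parameter $\theta$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\theta$ is always identifiable.
\item[(ii)] $\theta$ is identifiable at every single locus with minor-allele frequency in $(0,\frac12)$.
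\item[(iii)] $\theta$ is a linear combination of the constant $1$ and the $\psi_S$ with $|S|\in\{2,3\}$.
\end{enumerate}
\end{theorem}

For a diploid pair, the parameters in~(iii) that ignore the order of genes within individuals are spanned by the constant, three types of gene pairs and two types of triples. These are the six dimensions found in~\cite{Csuros}. Genotyping further relatives at the same loci never makes a four-gene quantity outside this span always identifiable.

\section{Discussion}
The three-gene limit at biallelic loci is the first case of a quadratic law, and genetic drift explains the law. Merging two of $n$ lineages corresponds to the decay rate $\binom n2$ in the classical spectral expansion of the Wright--Fisher diffusion~\cite{Griffiths}. The polynomial $h$ is a positive eigenfunction on $C$ that vanishes on the boundary, and its decay rate is $\binom D2$. Theorem~\ref{tm:mimic} says that a merger can be absorbed into a ranked spectrum exactly when $\binom n2>\binom D2$.

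Some of the ingredients are well known in other settings. Vandermonde products are the standard positive harmonic functions for non-colliding processes~\cite{KonigOConnell}. The observation that symmetric degree-lowering operators annihilate them is used for Steenrod operators in~\cite{HivertThiery}. Testing an operator against a power of its positive eigenfunction is in the spirit of Barta's eigenvalue bound~\cite{Barta}. Centered allele indicators, which we use for Theorem~\ref{tm:biallelic}, also underlie the moment method of~\cite{Ackerman}.

Pooling is essential to Theorems~\ref{tm:mimic} and~\ref{tm:depth}. The probability that all genes carry allele~1 is $\sum_\pi\Delta_\pi p_1^{|\pi|}$. If $p_1$ is known at every locus and takes enough different values, this polynomial determines the whole distribution of $|\pi|$. Our theorems therefore mark the point beyond which locus-specific frequencies, or assumptions on the spectrum, become necessary. They do not assert that every spectrum is ambiguous at depth $D+1$. As in~\cite{Csuros}, we allow all distributions over the modes. Pedigrees impose further constraints~\cite{Mostad}, and we do not claim that our examples arise from pedigrees. On the positive side, $h$ is small when $k$ is large, so~\eqref{eq:estimator} may need very many loci to be accurate.

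One question remains below the limit. For each $|S|\le D$, Theorem~\ref{tm:product} identifies $\psi_S$ under every spectrum for which some member of $H_{|S|}$ has a nonzero mean. For $k\le3$, this covers all ranked spectra, because $p_1p_2$, $h$ and the factors in~\eqref{eq:three} are positive on $C$. For general $k$, we do not know whether every $H_d$ with $d<D$ has a member that is positive on $C$.

\appendix
\section{Merging identity classes}

\begin{proof}[ of Claim~\ref{cm:basic}]
(a) Applying $p_a\partial_a^{\,j}$ to $\prod_{B\in\pi}p_{c(B)}$ gives
\[
j!\sum_J p_a\prod_{B\notin J}p_{c(B)},
\]
where $J$ runs over the sets of $j$ classes to which $c$ gives allele $a$. Multiply by $\tau(x^c)$ and sum over $a$ and $c$. For a fixed $J$, the result is $j!$ times the sum~\eqref{eq:taupi} for the mode in which the classes of $J$ are merged.

(b) For a genotype with allele counts $N$, let $\tau$ be the coefficient of $p_1^{N_1}\cdots p_k^{N_k}$ in the polynomial, divided by $n!/(N_1!\cdots N_k!)$.

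(c) Write $\bff(\bD,G)=F\bD$, where column $\pi$ of the matrix $F$ is the pooled distribution under mode $\pi$. The columns sum to one, so the entries of any null vector of $F$ sum to zero. Splitting a nonzero null vector into its positive and negative parts shows that it is a multiple of the difference of two probability distributions. Hence $\theta$ is identifiable if and only if $(\theta_\pi)$ is orthogonal to the null space, that is, lies in the row space of $F$. The row space consists of the vectors $(\int\tau_\pi\,dG)_\pi$.
\end{proof}

We will use the following fact twice. An antisymmetric polynomial that is divisible by $p_1\cdots p_k$ is divisible by $h$, and so it is zero if its degree is below $D$.

\begin{proof}[ of Theorem~\ref{tm:estimator}]
The distribution of $N$ depends only on the restriction of the mode to $S$, so we may assume that $S$ is the whole sample. Let $\tau=h(N)$. Exchanging two allele labels changes the sign of $\tau$, so each $\tau_\pi$ is antisymmetric. Also, $\tau$ vanishes unless every allele is present, so $\tau_\pi$ is divisible by $p_1\cdots p_k$. Therefore $\tau_\pi=0$ when $|\pi|<D$, and $\tau_{\pi_0}$ is a constant multiple of $h$.

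The monomial $p_1^kp_2^{k-1}\cdots p_k$ has coefficient $1$ in $h$. Since $h(k,k-1,\dots,1)=1!\,2!\cdots k!$, its coefficient in $\tau_{\pi_0}$ is
\[
\frac{D!}{1!\,2!\cdots k!}\;h(k,k-1,\dots,1)=D!.
\]
This proves the formula for $\EXP\,h(N)$. For a ranked spectrum we have $\int h\,dG>0$. The remaining statements follow by integrating over $p$ and applying the law of large numbers to the bounded variables $h(N^{(i)})$.
\end{proof}

\section{Construction of the spectra}
If $u$ is homogeneous of degree $r$, Euler's identity gives
\begin{equation}\label{eq:LM}
Lu=M_2u-r(r-1)u .
\end{equation}
The operator $p_a\partial_a^{\,j}$ either annihilates a monomial or leaves its exponent of $p_a$ positive. Thus $M_j$ preserves the set of variables that occur in a monomial. It follows that $M_2h$ is divisible by $p_1\cdots p_k$. It is also antisymmetric of degree $D-1$. Hence
\begin{equation}\label{eq:eigen}
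M_2h=0,\qquad Lh=-\lambda h,\qquad\text{where }\lambda=D(D-1).
\end{equation}

\begin{proof}[ of Claim~\ref{cm:spectra}]
We first put $L$ in divergence form. With $s=p_1+\dots+p_k$, every polynomial $v$ satisfies
\[
L\bigl((s-1)v\bigr)=(s-1)\Bigl(Lv-2\sum_ap_a\partial_av\Bigr).
\]
So the values of $Lu$ on the simplex depend only on the values of $u$ there. We may therefore eliminate $p_k$ and use the coordinates $p_1,\dots,p_{k-1}$. In these coordinates, $L=\sum_{a,b<k}A_{ab}\partial_a\partial_b$ with the symmetric matrix $A_{ab}=p_a(\delta_{ab}-p_b)$. Put $w=1/(p_1\cdots p_k)$. For each $a<k$,
\[
\sum_{b<k}\partial_bA_{ab}=1-kp_a,
\qquad
\sum_{b<k}A_{ab}\,\partial_b\log w=\sum_{b<k}A_{ab}\Bigl(\frac1{p_k}-\frac1{p_b}\Bigr)=kp_a-1 .
\]
Hence $\sum_{b<k}\partial_b(wA_{ab})=0$, and $wLu=\sum_{a,b<k}\partial_b(wA_{ab}\partial_au)$. Integrating by parts twice, we obtain
\begin{equation}\label{eq:sym}
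\int_C\varphi\,(Lu)\,w\,dp=\int_Cu\,(L\varphi)\,w\,dp
\end{equation}
for every smooth $\varphi$ with compact support in $C$.

Next we choose $\varphi$. Computing in the original $k$ variables and using Euler's identity, we have on the simplex
\[
\tfrac12L(h^2)-hLh=\sum_{a=1}^kp_a(\partial_ah)^2-D^2h^2=\Gamma\ge0 .
\]
For a smooth function $\Phi$, the chain rule and~\eqref{eq:eigen} then give
\[
L\,\Phi(h)=\Phi''(h)\,\Gamma-\lambda h\,\Phi'(h).
\]
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $m=1,2,\dots$, define $\Phi_m$ on $[0,\infty)$ by
\[
\Phi_m(0)=\Phi_m'(0)=0,\qquad\Phi_m''(y)=\alpha(\alpha-1)\,y^{\alpha-2}\chi(my).
\]
Because $\alpha>1$, the functions $\Phi_m''$, $\Phi_m'$ and $\Phi_m$ are nonnegative, and for $y>0$ they increase with $m$ to $\alpha(\alpha-1)y^{\alpha-2}$, $\alpha y^{\alpha-1}$ and $y^\alpha$. The function $\Phi_m(h)$ on $C$ is smooth and is supported in $\{p\in C\colon h\ge1/m\}$. This set is compact, since $h$ vanishes on the boundary of $C$. So~\eqref{eq:sym} applies and gives
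\begin{equation}\label{eq:cutoff}
\int_Cu\,\Phi_m''(h)\,\Gamma\,w\,dp=\int_C\bigl(\lambda h\,\Phi_m'(h)\,u+\Phi_m(h)\,Lu\bigr)\,w\,dp .
\end{equation}

Finally, let $m\to\infty$. The function $h^\alpha w=h^{\alpha-1}\prod_{a<b}(p_a-p_b)$ is positive and bounded on $C$, so $Z=\int_Ch^\alpha w\,dp$ is finite and positive. The integrand on the right of~\eqref{eq:cutoff} is bounded in absolute value by a constant times $h^\alpha w$. By dominated convergence and $\lambda\alpha=d(d-1)$, the right side tends to
\[
Z\int\bigl(d(d-1)u+Lu\bigr)\,dG_d' .
\]
For $u=1$, monotone convergence on the left gives
\[
\alpha(\alpha-1)\int_Ch^{\alpha-2}\,\Gamma\,w\,dp=d(d-1)Z .
\]
So the density of $G_d$ also has finite positive mass. For general $u$, dominated convergence now applies on the left, and the limit is $d(d-1)Z\int u\,dG_d$. Dividing by $d(d-1)Z$ proves~\eqref{eq:key}.
\end{proof}

\begin{proof}[ of Theorem~\ref{tm:mimic}]
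Let $\tau$ be a statistic and let $u=\tau_{\pi_0}$. At frequencies $p$, the expectation of $\tau$ under $\bD^{\mathrm{none}}$ is $u$. By Claim~\ref{cm:basic}(a) and~\eqref{eq:LM}, its expectation under $\bD^{\mathrm{pair}}$ is
\begin{equation}\label{eq:pair}
\binom n2^{-1}\sum_{|\pi|=n-1}\tau_\pi=\frac{M_2u}{n(n-1)}=u+\frac{Lu}{n(n-1)} .
\end{equation}
If $n>D$, Claim~\ref{cm:spectra} with $d=n$ shows that every statistic has the same expectation under $\bff(\bD^{\mathrm{none}},G_n)$ and $\bff(\bD^{\mathrm{pair}},G_n')$. The two distributions are therefore equal.

Now let $2\le n\le D$. It suffices to find a homogeneous polynomial $u$ of degree $n$ with $M_2u=0$ and $u>0$ on $C$. Indeed, by Claim~\ref{cm:basic}(b) and~\eqref{eq:pair}, such a polynomial gives a statistic whose expectation is positive under $\bD^{\mathrm{none}}$ and zero under $\bD^{\mathrm{pair}}$, for all ranked spectra.

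Write $n=r(r+1)/2-i$ with $2\le r\le k$ and $0\le i\le r-1$. Let $h_r$ be the polynomial $h$ formed from $p_1,\dots,p_r$ only, and put
\[
u=(p_1\partial_1^2)^i\,h_r .
\]
This polynomial is homogeneous of degree $n$. The operator $p_1\partial_1^2$ commutes with $M_2$, and $M_2h_r=0$ by~\eqref{eq:eigen}, so $M_2u=0$.

To check positivity, fix $p_2>\dots>p_r>0$. As a polynomial in $p_1$, $h_r$ has degree $r$, a positive leading coefficient, and all its roots in $[0,p_2]$. By Rolle's theorem, applying $p_1\partial_1^2$ to such a polynomial of degree at least two lowers the degree by one and preserves the other two properties. Since $i\le r-1$, we conclude that $u>0$ for $p_1>p_2$.
\end{proof}

\begin{proof}[ of Theorem~\ref{tm:depth}]
Suppose that $\theta$ has depth $d>D$ and is identifiable under $G_d$. By Claim~\ref{cm:basic}(c), there is a statistic with $\theta_\rho=\int\tau_\rho\,dG_d$ for all modes $\rho$. Let $V_r$ be the span of the polynomials $\tau_\rho$ with $|\rho|\le r$, and let $V_0=0$. By the definition of depth,
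\begin{equation}\label{eq:vanish}
\int v\,dG_d=0\qquad\text{for all }v\in V_{d-1}.
\end{equation}

Claim~\ref{cm:basic}(a) and~\eqref{eq:LM} show that $L$ preserves each $V_r$, and that $L+r(r-1)$ maps $V_r$ into $V_{r-1}$. The eigenvalues of $L$ on the finite-dimensional space $V_{d-1}$ are thus among the numbers $-r(r-1)$ with $1\le r<d$. It follows that the operator
\[
K=1+\frac{L}{d(d-1)}
\]
is invertible on $V_{d-1}$ and maps $V_d$ into $V_{d-1}$.

Take any mode $\pi$ with $d$ classes. By the last sentence, there is $v\in V_{d-1}$ with $Kv=K\tau_\pi$. Using~\eqref{eq:key} twice and then~\eqref{eq:vanish},
\[
\theta_\pi=\int\tau_\pi\,dG_d=\int K\tau_\pi\,dG_d'=\int Kv\,dG_d'=\int v\,dG_d=0 .
\]
So $\theta$ gives weight zero to every mode with $d$ classes, which contradicts its depth. For $n\ge D$, depth $D$ is attained by Theorem~\ref{tm:estimator}.
\end{proof}

\begin{proof}[ of Claim~\ref{cm:unranked}]
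The proof of Claim~\ref{cm:spectra} uses only the following properties of $h$: it is homogeneous of degree $D\ge2$, it satisfies $M_2h=0$, it is divisible by $p_1\cdots p_k$, and it is positive on $C$ and zero on the boundary. The polynomial $p_1\cdots p_k$ has these properties on the open simplex, with degree $k$. Both non-identifiability statements follow as before.

For the converses, let $|S|=d\le k$. The genes of $S$ carry each of the alleles $1,\dots,d$ once with probability $d!\,p_1\cdots p_d\,\psi_S$. This identifies $\psi_S$ under every admitted spectrum. For $2\le n\le k$, taking $S$ to be the whole sample separates $\bD^{\mathrm{none}}$ from $\bD^{\mathrm{pair}}$.
\end{proof}

\section{Frequency factors and biallelic parameters}
The result we cite is the following consequence of the rational hit conjecture, proved by Dotsenko and recovered in~\cite[Corollary~7.2]{Hit}. It is the case $q=1$ in the notation of~\cite{HivertThiery}. The graded space of polynomials $U(x_1,\dots,x_r)$ that satisfy
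\begin{equation}\label{eq:wood}
\sum_{a=1}^r\bigl(x_a\partial_a^{\,i+1}+\partial_a^{\,i}\bigr)U=0\qquad\text{for all }i\ge1
\end{equation}
has Hilbert series $\prod_{i=1}^r(1+t+\dots+t^{i-1})$.

\begin{proof}[ of Theorem~\ref{tm:product}]
Let $\tau$ have product form, with a parameter $\theta$ of depth $d$. Choose $\pi$ with $|\pi|=d$ and $\theta_\pi\ne0$. If $|\rho|<d$, then $\tau_\rho$ vanishes on the simplex, and hence identically by homogeneity. Claim~\ref{cm:basic}(a) gives $M_j\tau_\pi=0$ for all $j\ge2$. So $\tau_\pi/\theta_\pi$ lies in $H_d$ and agrees with $\nu$ on the simplex.

Conversely, let $0\ne\nu\in H_d$. We may assume that $S$ is the whole sample. Take the statistic of Claim~\ref{cm:basic}(b) with $\tau_{\pi_0}=\nu$. It is symmetric in the genes, so $\tau_\pi$ depends only on the class sizes of $\pi$. We show that $\tau_\pi=0$ for $\pi\ne\pi_0$, by induction on the number $\ell\ge1$ of non-singleton classes.

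Split one class of $\pi$, of size $j\ge2$, into singletons, and call the resulting mode $\sigma$. Then $M_j\tau_\sigma=0$. For $\ell=1$ this holds because $\tau_\sigma=\nu$, and for $\ell>1$ because $\tau_\sigma=0$ by induction. Now expand $M_j\tau_\sigma$ by Claim~\ref{cm:basic}(a). Every merger of $j$ singletons contributes $j!\,\tau_\pi$, and there is at least one such merger. Every other merger produces a mode with between $1$ and $\ell-1$ non-singleton classes, and contributes zero. Hence $\tau_\pi=0$, and $\tau$ has product form with parameter $\psi_S$.

It remains to count. The operators $M_j$ preserve the set $A$ of variables occurring in a monomial, so the equations $M_j\nu=0$ split according to $A$. Let $|A|=r$ and $\partial_A=\prod_{a\in A}\partial_a$. The map $\partial_A$ is a bijection from the span of the monomials with variable set exactly $A$ onto all polynomials in those variables. It lowers degrees by $r$, and on that span
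\[
\partial_AM_{i+1}=\sum_{a\in A}\bigl(p_a\partial_a^{\,i+1}+\partial_a^{\,i}\bigr)\,\partial_A .
\]
The solutions with variable set $A$ therefore correspond to the solutions of~\eqref{eq:wood}, and have Hilbert series $\prod_{i=1}^r(t+\dots+t^i)$. Summing over $A$ gives~\eqref{eq:hilbert}. The $r$th term has positive coefficients exactly in the degrees from $r$ to $r(r+1)/2$. So $H_d\ne0$ if and only if $d\le D$.
\end{proof}

\begin{proof}[ of Theorem~\ref{tm:biallelic}]
Write $p=p_2$ and $q=p_1$. Statement~(i) implies~(ii), by taking spectra with one atom. Statement~(iii) implies~(i): triples are covered by Theorem~\ref{tm:estimator}, and two genes $i,j$ carry different alleles with probability $2pq\,\psi_{\{i,j\}}$.

Assume~(ii). For a mode $\sigma$, let $S(\sigma)$ be the union of its non-singleton classes. Put $e_\sigma(\pi)=1$ if $\pi$ and $\sigma$ induce the same partition of $S(\sigma)$, and $e_\sigma(\pi)=0$ otherwise. We have $e_\sigma(\sigma)=1$, and $e_\sigma(\pi)=1$ only if $\sigma$ refines $\pi$. The $e_\sigma$ thus form a basis for the functions of the mode, and we can write $\theta_\pi=\sum_\sigma b_\sigma e_\sigma(\pi)$ uniquely.

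Fix $p$, and let $Y_i$ indicate that gene $i$ carries the minor allele. The products $\prod_{i\in S}(Y_i-p)$, over all subsets $S$, span all statistics. Put $c_j=pq^j+q(-p)^j$, and let $c_\sigma$ be the product of $c_{|B|}$ over the non-singleton classes $B$ of $\sigma$. Since $c_1=0$, the expectation of the product for $S$ under mode $\pi$ is
\[
\sum_{\sigma\colon S(\sigma)=S}c_\sigma\,e_\sigma(\pi).
\]
By Claim~\ref{cm:basic}(c), the vector $(b_\sigma)_{S(\sigma)=S}$ is a multiple of $(c_\sigma)_{S(\sigma)=S}$, for every $S$ and every $p\in(0,\frac12)$.

Suppose that this vector is nonzero for a set of size $s\ge4$. Compare the mode in which $S$ is one class with a mode in which $S$ splits into classes of sizes $2$ and $s-2$. For $j\ge2$, we have $c_j>0$ on $(0,\frac12)$, so the ratio $c_2c_{s-2}/c_s$ must be a positive constant. But $c_j/p\to1$ as $p\to0$, so the ratio tends to zero, a contradiction.

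Hence only modes with $|S(\sigma)|\in\{0,2,3\}$ occur. Their functions $e_\sigma$ are the constant, the indicators $e_{ij}$ that two genes are IBD, and the indicators $e_{ijl}$ that three genes are all IBD. The weights of $\psi_{\{i,j\}}$ are $1-e_{ij}$, and those of $\psi_{\{i,j,l\}}$ are $1-e_{ij}-e_{il}-e_{jl}+2e_{ijl}$. This gives~(iii).
\end{proof}

\end{document}
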